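# Escalation and Exact Equilibria in the Equal-Budget Blotto Game using Random Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous two-player Blotto game with equal budgets, at least three battlefields and asymmetric values, including games where no Lotto solution can be coupled into a Blotto solution. We first determine when the game *escalates*, meaning that it has arbitrarily accurate equilibria in which both players put nearly everything on one battlefield. This happens if and only if some weighted geometric mean of the two valuations gives that battlefield at least half of the total. Such a battlefield may be almost worthless to both players. The strategies are explicit and involve the ruin probabilities of two random walks. We then show that if a battlefield fails this test, but is worth at least three times any other to each player, the game has an exact Nash equilibrium. Both constructions replace the Lagrange multiplier of the Lotto game by a random one.

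## 1 Introduction

Borel [3] posed the Blotto game for two opponents with the same resources. When they also agree on the values of the battlefields, the solution is classical [7, 10, 12] and has two regimes:

1. *A dominant battlefield.* If one battlefield carries at least half of the total value, both players spend everything on it.
2. *No dominant battlefield.* Otherwise each bid is uniform on an interval proportional to the value of its battlefield.

This paper asks what replaces these regimes when the players disagree on the values.

**Prior work.** The main tool for asymmetric values is the Lotto game, where budgets hold only in expectation.

- *Exact solutions.* Kovenock and Roberson [9] found all Lotto equilibria. Perchet, Rigollet and Le Gouic [11] used joint mixability [14] to determine which of them can be coupled into Blotto equilibria. They single out asymmetric values as the unresolved case for equal budgets, and ask what should be coupled when the game is too skewed for their criterion. Pure equilibria of the discrete game are studied in [8].
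- *Approximate solutions.* The strategies of [13] become accurate as all battlefields become small. Bichler and Ghosh [2] give an approximation scheme for arbitrary symmetric values, but for asymmetric values they need the criterion of [11]. They also note that the hypotheses of the usual existence theorems for discontinuous games can fail here.

**Our contributions.** We identify the right notion of a dominant battlefield. Let $a,b$ be the two valuations. The game escalates on battlefield $i$ exactly when
$$a_i^\theta b_i^{1-\theta}\ \ge\ \sum_{j\ne i}a_j^\theta b_j^{1-\theta}\qquad\text{for some }\theta\in[0,1].$$
This holds for all positive values (Theorem 2). The endpoints $\theta=0,1$ give ordinary dominance for one player. Interior values of $\theta$ give a regime with no analogue for symmetric values.

On the other side of the threshold we construct exact equilibria, provided one battlefield is worth three times any other to both players (Theorem 3). The factor can be lowered to one as the valuations approach each other. Together with [11], this solves every equal-budget game with at most one large battlefield, either exactly or to any accuracy (Corollary 4).

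In both constructions each player privately draws a price for her resources. Each small battlefield then becomes an all-pay auction with private values, which we solve by matching types as Amann and Leininger do [1]. We choose the laws of the prices so that every type spends exactly her budget. The types with the lowest price are handled by joint mixability, following [11].

The results have limits. We do not treat unequal budgets, games with two comparably large battlefields remain open in general, and we prove no running-time bound. We also do not decide whether an escalating game must have an exact equilibrium.

Section 2 states the results and Section 3 introduces random prices. Sections 4 and 5 prove the two theorems. Three auxiliary proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. Sums over $j$ range over $[n]$ unless stated otherwise. Constants in $\mathcal O(\cdot)$ depend only on the values.

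## 2 Solutions for Blotto and Lotto games

### 2.1 The Blotto game

There are battlefields $0,1,\dots,n$, with $n\ge2$. Players $A$ and $B$ have values $a_i,b_i>0$, each summing to one. Both have budget $T$. They independently choose random vectors $X,Y\in\mathbb R_+^{n+1}$ whose coordinates sum to at most $T$ almost surely. The higher bid wins a battlefield, and ties are split equally. A pair is an *$\varepsilon$-equilibrium* if no deviation gains more than $\varepsilon$ in expectation.

Rescaling all bids changes only $T$, so each construction may choose its own budget. We put
$$\rho_i=a_i/b_i,\qquad \rho_-=\min_i\rho_i,\qquad \rho_+=\max_i\rho_i,\qquad \Lambda=\rho_+/\rho_-.$$

### 2.2 The associated Lotto game

For $\gamma\in[\rho_-,\rho_+]$, let $\alpha=a/\gamma$, $\beta=b$ and $m_i=\alpha_i\wedge\beta_i$. On battlefield $i$, let $A$ bid with density $1/\beta_i$ and $B$ with density $1/\alpha_i$ on $[0,m_i]$. Any remaining mass is placed at zero. This is a Lotto equilibrium [9] when
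$$\sum_{i=0}^n\frac{m_i^2}{2\beta_i}=\sum_{i=0}^n\frac{m_i^2}{2\alpha_i}=T.\tag{1}$$
The first sum is at least the second at $\gamma=\rho_-$, and at most the second at $\gamma=\rho_+$. Hence (1) has a solution $(\gamma,T)$. By [11], its marginals can be coupled into a Blotto equilibrium if and only if $\max_i m_i\le T$.

We need the following form of the theorem behind this criterion.

**Proposition 1** (Wang and Wang). *Consider finitely many laws with supports $[0,\ell_i]$, $\ell_i>0$, and means $\mu_i$. Suppose their distribution functions are concave on $[0,\infty)$. If $\max_i\ell_i\le\sum_i\mu_i$, they admit a coupling with constant sum.*

For nonincreasing densities, [14, Theorem 3.2] gives such a coupling when $\max\ell_i\le\sum\mu_i\le\sum\ell_i-\max\ell_i$. The second inequality follows from the first because $\mu_i\le\ell_i/2$. An atom at zero is handled as in [11]: spread it over $[0,\delta]$, which raises the mean, and take a weak limit as $\delta\to0$.

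### 2.3 Main results

Define
$$M_i(\theta)=\sum_{k\ne i}\Big(\frac{a_k}{a_i}\Big)^{\theta}\Big(\frac{b_k}{b_i}\Big)^{1-\theta},\qquad C_i=\min_{0\le\theta\le1}M_i(\theta).$$
Up to normalization, $C_i$ is Chernoff's coefficient [4] between the two valuations of the other battlefields.

The game *escalates on $i$* if there are $\varepsilon_k$-equilibria $(X^k,Y^k)$, with $\varepsilon_k\to0$, such that $X^k_i\to T$ and $Y^k_i\to T$ in probability.

**Theorem 2.** *The equal-budget game escalates on battlefield $i$ if and only if $C_i\le1$. If $a_i\vee b_i\ge1/2$, the equilibria can be taken exact. If $C_i\le1$ and $a_i\vee b_i<1/2$, they can be taken with payoffs converging to $1-a_i$ and $1-b_i$.*

For example, let $a_0=b_0=c$. Divide the other battlefields into two groups, each made of identical battlefields, with total values $(p,q)$ for $A$ and $(q,p)$ for $B$. Then $C_0=2\sqrt{pq}/c$, which is at most one if $q\le c^2/4$. Escalation can thus occur when every battlefield is arbitrarily small.

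Let $\kappa=3\wedge\Lambda$. We say that battlefield $0$ *leads* if $a_0\ge\kappa a_j$ and $b_0\ge\kappa b_j$ for all $j\in[n]$.

**Theorem 3.** *If battlefield $0$ leads and $C_0>1$, the equal-budget game has an exact Nash equilibrium. It is either a coupled Lotto solution or the pair of strategies of Section 5.2.*

**Corollary 4.** *Suppose that battlefield $0$ leads, or that $a_j\vee b_j\le1/(2\kappa\Lambda)$ for all $j\in[n]$. Then the equal-budget game has an $\varepsilon$-equilibrium for every $\varepsilon>0$. It has an exact equilibrium except possibly when $C_0\le1$ and $a_0\vee b_0<1/2$.*

The corollary is proved in Appendix A.3. For symmetric values $\kappa=1$, so a largest battlefield always leads, and we recover the two classical regimes.

## 3 Random prices

We call battlefields $1,\dots,n$ the *side* battlefields. Let $\alpha,\beta$ be positive multiples of $a,b$. Let $\psi,\varphi$ be nonincreasing integrable functions on $(0,\infty)$. Assume that they are positive on bounded intervals $(0,S_A)$ and $(0,S_B)$ respectively, and vanish beyond them. Write $\Psi=\int\psi$ and $\Phi=\int\varphi$.

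Player $A$ draws a *type* $s$ with density $\psi/\Psi$. Player $B$ independently draws $t$ with density $\varphi/\Phi$. On side battlefield $j$ they bid
$$\xi_j(s)=e_j(s/\alpha_j),\qquad \eta_j(t)=e_j(t/\beta_j),\qquad e_j(h)=\alpha_j\beta_j\int_h^\infty\psi(\alpha_ju)\varphi(\beta_ju)\,du.$$
Define the nonincreasing functions
$$k_A(s)=\sum_j\beta_j\,\varphi(\beta_js/\alpha_j),\qquad k_B(t)=\sum_j\alpha_j\,\psi(\alpha_jt/\beta_j).$$
Changes of variables give
$$\sum_j\xi_j(s)=\int_s^\infty\psi k_A,\qquad \sum_j\eta_j(t)=\int_t^\infty\varphi k_B,\qquad \int_0^\infty k_A=\Phi\sum_j\alpha_j.\tag{2}$$

Let $g_j(x)=\Phi\alpha_j\,\mathbb P(\eta_j(t)\le x)$. Up to a factor independent of $j$, this is what $A$ earns from the bid $x$ if she wins ties. The next lemma says that type $s$ bids optimally at the price $1/\psi(s)$. The symmetric statements hold for $B$.

**Lemma 5.**

1. *Almost surely, $\xi_j(s)\ne\eta_j(t)$.*
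2. *For $0<s<S_A$, the bid $\xi_j(s)$ maximizes $g_j(x)-x/\psi(s)$ over $x\ge0$.*
3. *For $0<s\le S_A$ and bids $x_j\ge0$ with $\sum_jx_j\le\sum_j\xi_j(s)$,*
$$\sum_jg_j(x_j)\le\sum_jg_j(\xi_j(s))=\int_s^\infty k_A.$$

*Proof.* Let $h_j=(S_A/\alpha_j)\wedge(S_B/\beta_j)$. The function $e_j$ is locally Lipschitz, strictly decreasing on $(0,h_j]$, and zero from $h_j$ on. So the bids can have atoms only at zero, and at most one of them does. This proves the first point.

For $0<h\le h_j$ we have
$$g_j(e_j(h))=\alpha_j\int_{\beta_jh}^\infty\varphi.\tag{3}$$
The derivative of $g_j(e_j(h))-e_j(h)/\psi(s)$ is therefore, almost everywhere,
$$\alpha_j\beta_j\,\varphi(\beta_jh)\Big(\frac{\psi(\alpha_jh)}{\psi(s)}-1\Big).$$
It is nonnegative for $h<s/\alpha_j$ and nonpositive afterwards. Raising a bid above $e_j(0+)$ gains nothing. This proves the second point.

If $h_j<h\le S_A/\alpha_j$, both sides of (3) vanish. Summing (3) at $h=s/\alpha_j$ thus gives the equality in the third point. The inequality follows from the second point when $s<S_A$. It is trivial when $s=S_A$, since all bids are then zero. ∎

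## 4 Escalation

We prove Theorem 2 for $i=0$ and write $M=M_0$. Throughout this section, $\alpha=a/a_0$ and $\beta=b/b_0$.

### 4.1 The condition is sufficient

**Step 1: ordinary dominance.** If $a_0\wedge b_0\ge1/2$, let both players bid $T$ on battlefield $0$. Each earns $1/2$. Any deviation loses battlefield $0$ and earns at most $1/2$.

Suppose $a_0\ge1/2>b_0$, and fix $\delta\in(0,T]$. Player $A$ bids $T$ on battlefield $0$. Player $B$ draws $Z$ uniformly in $[0,\delta]$, and bids $T-Z$ there and $Za_j/(1-a_0)$ on battlefield $j$. By withdrawing $z$ from battlefield $0$, player $A$ earns at most
$$a_0(1-z/\delta)_++(1-a_0)(1\wedge z/\delta)\le a_0.$$
Player $B$ earns $1-b_0>1/2$. She can obtain a share of battlefield $0$ only by copying $A$, which earns $1/2$. So this is an equilibrium for every $\delta$. The case $b_0\ge1/2>a_0$ is symmetric.

**Step 2: two random walks.** Suppose $a_0\vee b_0<1/2$ and $C_0<1$. The convex function $M$ exceeds one at $0$ and at $1$. Hence $M=1$ has two roots $0<\theta_-<\theta_+<1$, with $M'(\theta_-)<0<M'(\theta_+)$.

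Let $c_j=\log(\alpha_j/\beta_j)$. Let $W^\pm$ be the random walk from zero with steps $\pm c_j$, taken with probabilities $\alpha_j^{\theta_\pm}\beta_j^{1-\theta_\pm}$. This is the exponential tilting familiar from ruin theory [6, Chapter XII]. The drifts $\pm M'(\theta_\pm)$ are positive. Put
$$R_\pm(x)=\mathbb P(x+W_k^\pm\ge0\text{ for all }k\ge0).$$
These functions are nondecreasing and vanish for $x<0$. For $x\ge0$ they satisfy $R_\pm(x)=\mathbb E R_\pm(x+W_1^\pm)$. They are positive for large $x$ by the law of large numbers. Since upward steps have positive probability, they are positive for all $x\ge0$.

Define
$$\varphi(s)=s^{-\theta_+}R_+(\log(1/s)),\qquad \psi(s)=s^{-(1-\theta_-)}R_-(\log(1/s)).$$
These satisfy the assumptions of Section 3 with $S_A=S_B=1$. The equations for $R_\pm$ say exactly that
$$k_A=\varphi\quad\text{and}\quad k_B=\psi\qquad\text{on }(0,1].$$
By (2), type $s$ of either player spends $d(s)=\int_s^1\psi\varphi$ on the side battlefields. Since $\theta_+>\theta_-$, we have $d(0+)=\infty$. So $d$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$.

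Let type $s$ of either player bid $T-d(s)$ on battlefield $0$, allowing negative bids for the moment. Consider any allocation $x$ of $A$ with sum at most $T$ and nonnegative side bids. Write $T-x_0=d(s)$. This allocation wins battlefield $0$ when $t<s$. By Lemma 5 and (2), it earns at most
$$\frac{a_0}{\Phi}\Big(\int_0^s\varphi+\int_s^\infty k_A\Big)=\frac{a_0}{\Phi}\int_0^\infty k_A=1-a_0.$$
The prescribed strategy of $A$ attains this bound. The same holds for $B$, with $1-b_0$.

Now replace each allocation containing a negative bid by the zero allocation. This affects each player with probability at most $p_T$, where $p_T\to0$ as $T\to\infty$. The result is a $3p_T$-equilibrium whose payoffs are within $2p_T$ of $1-a_0$ and $1-b_0$. The fraction of each budget spent on battlefield $0$ tends to one in probability. Rescaling to a fixed budget proves escalation.

**Step 3: the boundary case.** Suppose $a_0\vee b_0<1/2$ and $C_0=1$. Multiply $a_0$ and $b_0$ by $1+\delta$ and renormalize. This divides $C_0$ by $1+\delta$ and changes every payoff by $\mathcal O(\delta)$. Apply Step 2 and let $\delta\to0$. ∎

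### 4.2 The condition is necessary

This direction assumes nothing about the form of the strategies. Suppose $C_0>1$, so that $a_0\vee b_0<1/2$. If the game escalates on $0$, then for arbitrarily small $\varepsilon>0$ there is an $\varepsilon$-equilibrium $(X,Y)$ with
$$\mathbb P(X_0\le T-T/n)\le\varepsilon,\qquad \mathbb P(Y_0\le T-T/n)\le\varepsilon.\tag{4}$$

**Lemma 6.** *Under these assumptions, $\mathbb P(X_0=Y_0)=\mathcal O(\varepsilon)$.*

The proof is in Appendix A.1.

**Step 1: one deviation.** Let $r(x)\ge0$ be the amount by which the payoff of the allocation $x$ falls short of $A$'s best-response value. Then $\mathbb E r(X)\le\varepsilon$. Let $p_0(x)$ be the expected share of battlefield $0$ that $x$ *wins*. Let $p_j(x)$ be the expected share of battlefield $j$ that it *loses*. Define $q_0,q_j$ in the same way for $B$.

By (4), bidding $T/n$ on each side battlefield earns at least $1-a_0-\varepsilon$. Hence
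$$\sum_j\alpha_jp_j(x)\le p_0(x)+\frac{r(x)+\varepsilon}{a_0},\tag{5}$$
and similarly for $B$.

**Step 2: a Young inequality.** Let $J_j(u)$ be the infimum of $\mathbb E[w\,p_j(X)]$ over $[0,1]$-valued functions $w$ of $X$ with mean $u$. Let $K_j(v)$ be the infimum of $\mathbb E[w'q_j(Y)]$ over $[0,1]$-valued functions $w'$ of $Y$ with mean $v$. Both are nondecreasing. The shares of a battlefield lost by the two players sum to one, so
$$\mathbb E[w\,p_j(X)]+\mathbb E[w'q_j(Y)]\ge\mathbb E[ww'].$$
By independence,
$$J_j(u)+K_j(v)\ge uv\qquad\text{for all }u,v\in[0,1].\tag{6}$$

For $z\in[0,T]$ and $\lambda\in[0,1]$, now take
$$w=\mathbf 1\{X_0<z\}+\lambda\mathbf 1\{X_0=z\},\qquad w'=\mathbf 1\{Y_0<z\}+\lambda\mathbf 1\{Y_0=z\}.$$
The pairs of means $(u,v)$ form a continuous nondecreasing curve from $(0,0)$ to $(1,1)$. If $X_0>Y_0$ then $w=ww'$, and if $Y_0>X_0$ then $w'=ww'$. Thus Lemma 6 gives
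$$\mathbb E[w\,p_0(X)]+\mathbb E[w'q_0(Y)]\le uv+\mathcal O(\varepsilon).$$
Combining this with (5), we obtain at every point of the curve
$$\sum_j\big(\alpha_jJ_j(u)+\beta_jK_j(v)\big)\le uv+\mathcal O(\varepsilon).\tag{7}$$

**Step 3: averaging over scales.** For $s\ge1$, let $(u(s),v(s))$ be the point of the curve with $uv=1/s$. Write $u(e^x)=e^{-f(x)}$ and $v(e^x)=e^{-g(x)}$. The functions $f,g$ are nondecreasing and $f(x)+g(x)=x$, so both are $1$-Lipschitz.

Let $R=\log(1/\varepsilon)$, and let $D$ bound all $|\log\alpha_j|$ and $|\log\beta_j|$. Take $\varepsilon$ small enough that $R>2D$. Integrate (7) over $s\in[1,e^R]$. The right side gives $R+\mathcal O(1)$.

In the $j$th term on the left, substitute $h=\alpha_js$ in the first integral and $h=\beta_js$ in the second. By (6), that term is at least
$$\int_{e^D}^{e^{R-D}}u(h/\alpha_j)\,v(h/\beta_j)\,dh=\int_D^{R-D}e^{\,f(x)-f(x-\log\alpha_j)+g(x)-g(x-\log\beta_j)}\,dx.$$
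Set $\theta=\big(f(R-D)-f(D)\big)/(R-2D)\in[0,1]$, which does not depend on $j$. For $|c|\le D$, the Lipschitz bound gives
$$\Big|\int_D^{R-D}\big(f(x)-f(x-c)\big)\,dx-c\,\theta\,(R-2D)\Big|\le D^2.$$
The same holds for $g$, with $1-\theta$. By Jensen's inequality, the $j$th term is at least
$$(R-2D)\,e^{-2D^2/(R-2D)}\,\alpha_j^\theta\beta_j^{1-\theta}.$$
Summing over $j$ yields $C_0\le M(\theta)\le1+\mathcal O(1/\log(1/\varepsilon))$. This contradicts $C_0>1$ for small $\varepsilon$, and Theorem 2 is proved. ∎

## 5 Exact equilibria

We now prove Theorem 3. Assume $C_0>1$, so again $a_0\vee b_0<1/2$. Each player will have a *pool* of types in $(0,1)$ that share the lowest price. The remaining types form a *tail* and play pure strategies, as in Section 4.1.

### 5.1 The balance equations

For $\gamma\in[\rho_-,\rho_+]$ and $\tau\ge0$, put
$$\alpha=a/\gamma,\quad \beta=b,\quad L=\alpha_0\wedge\beta_0,\quad S_A=1+\alpha_0\tau,\quad S_B=1+\beta_0\tau.$$
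We seek right-continuous functions $\psi,\varphi$ as in Section 3, equal to one on $(0,1)$, such that
$$\beta_0\,\varphi(1+\beta_0h)=k_A(1+\alpha_0h),\qquad \alpha_0\,\psi(1+\alpha_0h)=k_B(1+\beta_0h)\tag{8}$$
for $0\le h<\tau$. These equations make the tail types spend their budget. The spending of the pools is governed by
$$E_A=\frac{L^2}{2\beta_0}+\int_0^1u\,k_A(u)\,du,\qquad E_B=\frac{L^2}{2\alpha_0}+\int_0^1u\,k_B(u)\,du.$$
When $\tau=0$, these are the two sums in (1).

The condition $C_0>1$ rules out long tails.

**Lemma 7.** *If $C_0>1$ and $\Lambda>1$, there is $\bar\tau>0$, depending only on the values, such that every such solution of (8) has $\tau<\bar\tau$.*

The proof is in Appendix A.2. If $\Lambda=1$, set $\bar\tau=1$.

**Proposition 8.** *If $C_0>1$, there is a solution of (8) for which either $\tau=0$ and $E_A=E_B\ge L$, or $\tau>0$ and $E_A=E_B=L$.*

*Proof.* Let $\mathcal K$ be the set of nonincreasing $[0,1]$-valued functions that equal one on $(0,1)$ and vanish beyond $1+\bar\tau a_0/\rho_-$. It is convex and compact in $L^1$. Note that $\alpha_0\vee\beta_0\le a_0/\rho_-$.

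We define a map $(\psi,\varphi,\gamma,\tau)\mapsto(\tilde\psi,\tilde\varphi,\tilde\gamma,\tilde\tau)$ from $\mathcal K^2\times[\rho_-,\rho_+]\times[0,\bar\tau]$ to itself. For $h\ge0$, set
$$\tilde\varphi(1+\beta_0h)=\Big(1\wedge\frac{k_A(1+\alpha_0h)}{\beta_0}\Big)\mathbf 1\{h<\tau\},$$
and define $\tilde\psi$ symmetrically. Let $\tilde\gamma$ and $\tilde\tau$ be the projections of
$$\gamma+E_A-E_B\qquad\text{and}\qquad \tau+L-(E_A\vee E_B)$$
onto their intervals. Affine changes of variable act continuously on $L^1$, so the map is continuous. Schauder's theorem gives a fixed point, and we take right-continuous versions of its functions.

Suppose $\tau=0$. Then $E_A\vee E_B\ge L$. As noted after (1), $E_A\ge E_B$ at $\gamma=\rho_-$ and $E_A\le E_B$ at $\gamma=\rho_+$. So $E_A=E_B$ at the fixed point, as required.

Suppose $\tau>0$. Then $E_A\vee E_B\le L$, and we proceed in three steps.

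*The two pools spend the same amount.* If $\gamma=\rho_-$, then $\alpha_i\ge\beta_i$ for all $i$. This gives $E_A=1/2>b_0=L$, which is impossible. Symmetrically, $\gamma\ne\rho_+$. Hence $\Lambda>1$ and $E_A=E_B$.

*The equations (8) hold.* Since $k_A$ is nonincreasing,
$$k_A(1)\le2\int_0^1u\,k_A(u)\,du\le2L-L^2/\beta_0\le\beta_0.\tag{9}$$
Likewise $k_B(1)\le\alpha_0$. So the truncation at one has no effect.

*The functions are positive up to $S_A$ and $S_B$.* The integrals $\int_0^\infty\psi k_A$ and $\int_0^\infty\varphi k_B$ both equal $\sum_je_j(0)$. By (8), their parts over $[1,\infty)$ agree. Therefore
$$\int_0^1k_A=\int_0^1k_B.$$
Suppose $\varphi(1+\beta_0h)=0$ for some $h<\tau$. Both sides of the first equation in (8) then vanish from $h$ on, so that equation holds on $[0,\infty)$. Integrating it gives $\int_1^\infty k_A=\alpha_0(\Phi-1)$. Put $\sigma=\sum_j\alpha_j>\alpha_0$. By (2) and $\Phi\ge1$,
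$$\int_0^1k_B=\int_0^1k_A=\sigma\Phi-\alpha_0(\Phi-1)\ge\sigma.$$
But $k_B\le\sigma$, so $k_B=\sigma$ on $(0,1)$. Then $E_B>L^2/(2\alpha_0)+\alpha_0/2\ge L$, a contradiction. The argument for $\psi$ is symmetric.

Lemma 7 now gives $\tau<\bar\tau$. So $\tau$ is interior, and $E_A=E_B=L$. ∎

Assume from now on that battlefield $0$ leads. If $\tau=0$, then $\gamma$ solves (1) with $\max_im_i=L\le T$. The Lotto solution can be coupled, and Theorem 3 holds. It remains to treat $\tau>0$.

### 5.2 From prices to strategies

Extend $\psi,\varphi$ by zero to $(-\infty,0]$, and put
$$e_0(h)=\alpha_0\beta_0\int_{-\infty}^h\psi(1+\alpha_0u)\,\varphi(1+\beta_0u)\,du,\qquad T=e_0(\tau).$$
Define the bids on battlefield $0$ by $\xi_0(1+\alpha_0h)=\eta_0(1+\beta_0h)=e_0(h)$. Then $e_0(0)=L$. By (2) and (8),
$$\sum_j\xi_j(1+\alpha_0h)=T-e_0(h)\qquad(0\le h\le\tau).\tag{10}$$
We describe the strategy of $A$. That of $B$ is symmetric.

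**Tail types.** If $s\ge1$, player $A$ plays $(\xi_0(s),\dots,\xi_n(s))$. By (10), this spends exactly $T$.

**Pool types.** Conditionally on $s<1$, the type is uniform. Consider the variables
$$Z_0=\xi_0(s)=\big(L-\beta_0(1-s)\big)_+,\qquad Z_j=\xi_j(s)-\xi_j(1)=\beta_j\int_s^1\varphi(\beta_ju/\alpha_j)\,du.$$
Their quantile functions are convex and start at zero, so their distribution functions are concave. Their means sum to $E_A=L$. The support of $Z_0$ is $[0,L]$.

We claim that the upper endpoint $\ell_j$ of the support of $Z_j$ is at most $L$. Since $\varphi\le1$ and $\varphi\le\mathbf 1_{(0,1)}+\varphi(1)$,
$$\ell_j\le\beta_j\wedge\big(\alpha_j+\beta_j\varphi(1)\big).$$
If $L=\beta_0$, the first bound suffices. If $L=\alpha_0$ and $\kappa=\Lambda$, then $\beta_j\le\beta_0/\Lambda\le\alpha_0$. If $L=\alpha_0$ and $\kappa=3$, then (8) and (9) give $\varphi(1)\le2L/\beta_0$, so $\ell_j\le L/3+2L/3$. This proves the claim.

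By Proposition 1, the $Z_i$ can be recoupled to have sum $L$. Whenever $s<1$, player $A$ draws from this coupling and plays
$$\big(Z_0,\ \xi_1(1)+Z_1,\ \dots,\ \xi_n(1)+Z_n\big).$$
By (10), this also spends exactly $T$. Overall, her bid on each battlefield $i$ has the law of $\xi_i(s)$.

### 5.3 Verification

Let $g_0(x)=\Phi\alpha_0\,\mathbb P(\eta_0(t)\le x)$. An allocation $x$ earns $A$ at most $(\gamma/\Phi)\sum_{i=0}^ng_i(x_i)$. The function $e_0$ is an increasing bijection from $[-1/(\alpha_0\vee\beta_0),\tau]$ onto $[0,T]$. On this interval,
$$g_0(e_0(h))=\alpha_0\int_0^{1+\beta_0h}\varphi.$$
Put $V=\alpha_0+\int_1^\infty k_A$. We show that $\sum_{i=0}^ng_i(x_i)\le V$ for every feasible $x$.

If $x_0\ge L$, write $x_0=e_0(h)$ with $h\in[0,\tau]$. Lemma 5(3), together with (10) and (8), gives
$$\sum_{i=0}^ng_i(x_i)\le\alpha_0\int_0^{1+\beta_0h}\varphi+\int_{1+\alpha_0h}^\infty k_A=V.$$
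The tail allocations attain equality.

If $x_0\le L$, then $g_0(x_0)=\alpha_0+x_0-L$. Apply Lemma 5(2) at price one and let $s\uparrow1$. This gives
$$\sum_j\big(g_j(x_j)-x_j\big)\le\int_1^\infty k_A-(T-L).$$
Hence $\sum_{i=0}^ng_i(x_i)\le V+\sum_{i=0}^nx_i-T\le V$. A pool allocation spends $T$, and almost surely each of its side bids is optimal at price one. So the pool attains equality as well.

Finally, ties have probability zero. On the side battlefields this is Lemma 5(1). On battlefield $0$ the only possible atom is at zero, and at most one player has it. Thus $A$ earns $\gamma V/\Phi$ and no deviation earns more. The same argument applies to $B$, which proves Theorem 3. ∎

**Remark 9.** Suppose $a_0=b_0$ and some permutation of the side battlefields exchanges $a$ and $b$. Then Theorem 3 holds with $\kappa=1$. Indeed, we may run the fixed-point argument with $\gamma=1$ and $\psi=\varphi$, so that $E_A=E_B$ and $L=\alpha_0=\beta_0$ automatically.

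### 5.4 An example

Take three battlefields with $a\propto(1,1,q)$ and $b\propto(1,q,1)$, where $0<q\le1$. Then $C_0=2\sqrt q$, and there are three regimes.

| Range of $q$ | Solution |
|---|---|
| $q\ge(\sqrt5-1)/2$ | the Lotto solution with $\gamma=1$ can be coupled |
| $1/4<q<(\sqrt5-1)/2$ | exact equilibrium with a pool and a tail |
| $q\le1/4$ | escalation on battlefield $0$ |

At $q=1/2$, the equations are solved by taking $\psi=\varphi$ equal to $1$ on $(0,1)$ and to $1/2$ on $[1,\sqrt3)$. Rescale the budget to one. With probability $\sqrt3-1$, a player's bid on battlefield $0$ is uniform on $[0,\,2-2/\sqrt3]$. Otherwise it is uniform on $[2-2/\sqrt3,\,1]$. Each player earns $(1+\sqrt3)/5$.

## References

[1] E. Amann and W. Leininger. Asymmetric all-pay auctions with incomplete information: the two-player case. *Games Econom. Behav.* 14, 1996.

[2] M. Bichler and A. Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.

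[3] É. Borel. La théorie du jeu et les équations intégrales à noyau symétrique. *C. R. Acad. Sci.* 173, 1921.

[4] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

[5] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[7] O. Gross. The symmetric Blotto game. RAND research memorandum, 1950.

[8] R. Hortala-Vallve and A. Llorente-Saguer. Pure strategy Nash equilibria in non-zero sum Colonel Blotto games. *Internat. J. Game Theory* 41, 2012.

[9] D. Kovenock and B. Roberson. Generalizations of the General Lotto and Colonel Blotto games. *Econom. Theory* 71, 2021.

[10] J.-F. Laslier. How two-party competition treats minorities. *Rev. Econ. Design* 7, 2002.

[11] V. Perchet, P. Rigollet and T. Le Gouic. An algorithmic solution to the Blotto game using multi-marginal couplings. arXiv:2202.07318, 2022.

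[12] C. Thomas. N-dimensional Blotto game with heterogeneous battlefield values. *Econom. Theory* 65, 2018.

[13] D. Q. Vu, P. Loiseau and A. Silva. Approximate equilibria in generalized Colonel Blotto and generalized Lottery Blotto games. arXiv:1910.06559, 2019.

[14] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41, 2016.

## A Omitted proofs

### A.1 Proof of Lemma 6

For an allocation $x$ of $A$, let $t_i(x)=a_i\,\mathbb P(Y_i=x_i)$. If $x_i>0$, she can lower $x_i$ slightly and raise all her other bids. Letting the change tend to zero gives
$$\sum_{k\ne i}t_k(x)\le t_i(x)+2r(x).\tag{11}$$
If $x$ has two positive coordinates, add the two corresponding inequalities. This gives $t_k(x)\le2r(x)$ on every other battlefield $k$. The same holds for $B$.

Call a tie *avoidable* if one of the players has positive bids on two other battlefields. Taking expectations, an avoidable tie occurs with probability $\mathcal O(\varepsilon)$.

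Suppose $X_j=Y_j>0$ on a side battlefield and $X_0,Y_0>0$. Choose $k\notin\{0,j\}$, which is possible since $n\ge2$. If $X_k\vee Y_k>0$, the tie on $j$ is avoidable. Otherwise there is an avoidable tie on $k$. Together with (4), this shows that $\mathbb P(X_j=Y_j>0)=\mathcal O(\varepsilon)$. Applying (11) with $i=j$ then gives
$$\mathbb P(X_0=Y_0,\ X_j>0)=\mathcal O(\varepsilon).$$

It remains to consider allocations $x$ whose side bids all vanish. If $x_0<T$, raising every bid slightly shows that $t_0(x)\le2r(x)$. If $x_0=T$, let $\pi=\mathbb P(Y_0=T)$. Then $t_0(x)=a_0\pi$ and $t_j(x)\ge a_j\pi$, so (11) gives $(1-2a_0)\pi\le2r(x)$. In both cases $t_0(x)=\mathcal O(r(x))$. Taking expectations completes the proof. ∎

### A.2 Proof of Lemma 7

Write $M_0(\theta)=\sum_jw_je^{\theta c_j}$, with $w_j=b_j/b_0$ and $c_j=\log(\rho_j/\rho_0)$. Since $\Lambda>1$, some $c_j$ is nonzero, and $M_0$ is strictly convex on $\mathbb R$.

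The set $\{M_0\le1\}$ is a possibly empty interval that misses $[0,1]$. Exchanging the players replaces $\theta$ by $1-\theta$ and $c_j$ by $-c_j$. We may therefore assume that $M_0>1$ on $[0,\infty)$ and that some $c_j$ is positive.

Let $\theta^*$ minimize $M_0$ on $[0,\infty)$, so that $\theta^*M_0'(\theta^*)=0$. For $\theta$ slightly larger than $\theta^*$, the probability vector $\nu_j=w_je^{\theta c_j}/M_0(\theta)$ satisfies
$$\sum_j\nu_jc_j>0,\qquad \sum_j\nu_j\log\frac{w_j}{\nu_j}=\log M_0(\theta)-\theta\frac{M_0'(\theta)}{M_0(\theta)}>0.$$
Perturb $\nu$ to a rational probability vector for which both sums remain positive. Fix $0<\delta<1\wedge\sum_j\nu_jc_j$. By the entropy estimate for multinomial coefficients [5, Chapter 11], there is an integer $N$ such that all $N\nu_j$ are integers and
$$Q:=\binom{N}{N\nu_1,\dots,N\nu_n}\prod_jw_j^{N\nu_j}>1.$$

For $1\le t<S_B$, the first equation in (8) reads
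$$\varphi(t)=\sum_jw_j\,\varphi\big(e^{-c_j}(t+\beta_0/\alpha_0-1)\big).$$
Since $\beta_0/\alpha_0\le\Lambda$ and $\varphi$ is nonincreasing,
$$\varphi(t)\ge\sum_jw_j\,\varphi(e^{\delta-c_j}t)\qquad\text{for }\Lambda/\delta\le t<S_B.$$
Put $H=N(\delta+\max_j|c_j|)$, and suppose $S_B>e^{2H}\Lambda/\delta$. Starting from $t=e^H\Lambda/\delta$, we can iterate this inequality $N$ times. Keep only the terms in which each index $j$ appears $N\nu_j$ times. This gives
$$\varphi(t)\ge Q\,\varphi\big(e^{N(\delta-\sum_j\nu_jc_j)}t\big)\ge Q\,\varphi(t),$$
which contradicts $\varphi(t)>0$.

Hence $S_B$, or $S_A$ if the players were exchanged, is bounded in terms of the values alone. Since $\beta_0=b_0$ and $\alpha_0\ge a_0/\rho_+$, so is $\tau$. ∎

### A.3 Proof of Corollary 4

If battlefield $0$ leads, apply Theorem 2 when $C_0\le1$ and Theorem 3 when $C_0>1$.

Under the second hypothesis, battlefield $0$ leads whenever $a_0\wedge b_0\ge1/(2\Lambda)$. In the remaining case, $a_i\wedge b_i\le1/(2\Lambda)$ for every $i$. Take a solution of (1). Since $m_i^2\ge\alpha_i\beta_i/\Lambda$, the two sums in (1) give $2T\ge1/(\gamma\Lambda)$ and $2T\ge1/\Lambda$. Therefore $m_i=(a_i/\gamma)\wedge b_i\le T$ for every $i$, and the Lotto solution can be coupled into an exact equilibrium. ∎
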